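# The first zero of a Daubechies wavelet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi_N$ be the extremal phase Daubechies wavelet with $N$ vanishing moments and support $[0,2N-1]$. The strong consistency theorem of Dziedziul and Ćmiel for the smoothness parameter of a density assumes that the wavelet has no zero in some interval $(0,1+\delta]$. They checked this numerically for $N\le 20$. We ask where the first zero actually lies. We prove that the assumption holds for every $N\ge2$. We also show that, as $N\to\infty$, the first positive zero of $\psi_N$ is $\tau N+\alpha_1(\gamma N)^{1/3}+O(\log N)$, where $-\alpha_1$ is the first zero of the Airy function and $\tau\approx0.0946$, $\gamma\approx0.0083$ are explicit constants. Analogous formulas hold for the $k$-th zero, $k$ fixed, and for the scaling function.

**Mathematics Subject Classification.** 42C40, 41A60, 62G07.

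**Keywords and phrases.** Daubechies wavelets, zeros, Airy function, smoothness parameter.

## 1. Introduction

For a continuous function $f$ vanishing on $(-\infty,0]$, put
$$x_1(f)=\inf\{x>0: f(x)=0\}.$$
We study this number for the extremal phase Daubechies scaling function $\phi_N$ and wavelet $\psi_N$, both supported in $[0,2N-1]$.

The question comes from statistics. Dziedziul and Ćmiel [3] estimate the Besov smoothness of a density from a single level of wavelet coefficients. Their proof of strong consistency for piecewise-smooth densities uses the condition
$$x_1(\psi)>1, \tag{1.1}$$
which is (3.1) in [3]. The smoothness test of [1] relies on it too. In [3, Lemma 3.1] it is verified for $\psi_2,\dots,\psi_{20}$ with the cascade algorithm. Rible and Seuret [6] need the weaker property $\sum_k|\psi(x+k)|>0$. They check it numerically for Daubechies wavelets up to order 45 and ask for an analytic proof.

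Much is known about the zeros and the phase of the Daubechies *filters* [5, 8]. The closest work on the functions themselves is that of Shen and Strang [7]. They found that $\phi_N$ has an Airy wavefront near $0.1817N$, and observed that the high-pass filter removes this front from $\psi_N$. Their approximations have additive errors and do not give the sign where the functions are exponentially small, which is what $x_1$ depends on.

We obtain two results. First, (1.1) holds for every $\psi_N$, $N\ge2$. Second, as $N\to\infty$,
$$x_1(\phi_N)=\Big(\frac12-\frac1\pi\Big)N+\alpha_1\Big(\frac N{42\pi}\Big)^{1/3}+O(\log N),$$
$$x_1(\psi_N)=\tau_\psi N+\alpha_1(\gamma_\psi N)^{1/3}+O(\log N).$$
Here $\alpha_1\approx2.338$, and $\tau_\psi\approx0.0946$ and $\gamma_\psi$ are given by the maximum of an explicit function. The constants in the first formula are those of the front in [7]; what is new there is that no zero precedes the front. The second formula shows that the wavelet has an Airy front of its own, at a different place and with amplitude $o(2^{-N})$.

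Section 2 fixes the notation. In Section 3 we prove (1.1) by showing that the cascade algorithm preserves a class of polynomials without zeros in a half-disc. Section 4 contains estimates of Laplace transforms, from which Section 5 derives the asymptotics. Numerical values of the constants are given in Section 6.

## 2. Daubechies wavelets

The facts recalled here can be found in [2, Chap. 6]. Let $N\ge2$ and $P_N(y)=\sum_{k<N}\binom{N-1+k}{k}y^k$. The extremal phase mask $m_N(z)=\sum_{k=0}^{2N-1}a_kz^k$ is the real polynomial with no zeros in $|z|<1$ such that $m_N(1)=1$ and
$$m_N(z)m_N(1/z)=(1-y)^NP_N(y),\qquad y=-\frac{(1-z)^2}{4z}. \tag{2.1}$$
For $z=e^{i\theta}$, $0\le\theta\le\pi$, we have $y=\sin^2(\theta/2)$ and
$$|m_N(e^{i\theta})|^2=c_N\int_\theta^\pi\sin^{2N-1}u\,du,\qquad \frac1{c_N}=\int_0^\pi\sin^{2N-1}u\,du. \tag{2.2}$$
In particular $|m_N(z)|^2+|m_N(-z)|^2=1$ on the unit circle, and $1/2\le c_N\le N$. The functions $\phi_N,\psi_N$ are continuous, $\int\phi_N=1$, and
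$$\phi_N(x)=2\sum_ka_k\phi_N(2x-k),\qquad \psi_N(x)=2\sum_k(-1)^ka_{2N-1-k}\,\phi_N(2x-k). \tag{2.3}$$
The cascade iterates $\phi^{(0)}=\mathbb 1_{[0,1)}$, $\phi^{(n+1)}=2\sum_ka_k\phi^{(n)}(2\cdot-k)$ converge uniformly to $\phi_N$ [2, Prop. 6.5.2].

We have $a_0>0$. The two highest coefficients in (2.1) show that $a_{2N-1}$ has the sign $(-1)^{N-1}$ and that $a_0a_{2N-2}+a_1a_{2N-1}=0$. Hence (2.3) gives
$$\phi_N(x/2)=2a_0\phi_N(x),\qquad \psi_N(x)=\frac{a_{2N-1}}{a_0}\,\phi_N(x),\qquad 0\le x\le1. \tag{2.4}$$

## 3. The first unit interval

**Theorem 3.1.** *For every $N\ge2$, the functions $\phi_N$ and $(-1)^{N-1}\psi_N$ are strictly positive on $(0,1]$. Consequently $x_1(\psi_N)>1$.*

**Remark 3.2.** Thus (3.1) of [3] and Assumption 2.1 of [1] hold for extremal phase Daubechies wavelets of all orders. The same is true of the property $\sum_k|\psi(x+k)|>0$, which is $(R_3)$ in [6].

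For a real polynomial $Z$ and $e\in\{0,1\}$, define the polynomial $T_eZ$ by
$$z^e\,(T_eZ)(z^2)=m_N(z)Z(z)+(-1)^em_N(-z)Z(-z).$$
Put $Z_x(z)=\sum_k\phi_N(x+k)z^k$ for $0\le x\le1$. The refinement equation reads
$$Z_{(x+e)/2}=T_eZ_x. \tag{3.1}$$
Goodman and Micchelli [4] proved positivity of refinable functions whose masks have all zeros in the left half-plane. Daubechies masks do not have this property, and we use a version of it confined to the unit disc.

Let $\mathbb D_+=\{|z|<1,\ \operatorname{Re}z>0\}$. Let $\mathcal C$ be the class of real polynomials $Z$ with $Z(1)=1$ such that

- (a) $|Z(e^{i\theta})|\le w(\theta):=1+1.71\sin^2(\theta/2)$ for $0\le\theta\le\pi$;
- (b) $|Z(e^{i\theta})|\ge1-\sqrt2\sin^3(\theta/2)$ for $0\le\theta\le\pi/2$;
- (c) $Z$ has no zeros in $\mathbb D_+$.

**Lemma 3.3.** *Let $N\ge3$ and $Z\in\mathcal C$. Then $T_0Z,T_1Z\in\mathcal C$. If $Z$ vanishes to order $d\ge0$ at the origin, then the coefficients of $z^d$ and $z^{d+1}$ in $m_NZ$ are positive.*

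*Proof.* Clearly $T_eZ(1)=1$. Let $0\le\theta\le\pi/2$, $y=\sin^2(\theta/2)$ and $\epsilon=|m_N(-e^{i\theta})|$. By (2.2),
$$2\epsilon^2=\int_0^\theta\sin^{2N-1}u\,du\Big/\int_0^{\pi/2}\sin^{2N-1}u\,du.$$
This does not increase with $N$, because $\sin^2u$ increases on $[0,\pi/2]$. So
$$\epsilon^2\le y^3(10-15y+6y^2)\le y^2(3-2y)\le\tfrac12, \tag{3.2}$$
the two polynomials being the values for $N=3$ and $N=2$.

*Property (a).* We have
$$|T_eZ(e^{2i\theta})|\le\sqrt{1-\epsilon^2}\,w(\theta)+\epsilon\, w(\pi-\theta).$$
Since $w(\theta)\le w(\pi-\theta)$, the right side increases with $\epsilon\in[0,2^{-1/2}]$, and we may substitute $\epsilon^2=y^2(3-2y)$. With $p=y(1-y)$ we obtain
$$(1-y)\sqrt{1+2y}+y\sqrt{3-2y}+1.71p\big(\sqrt{1+2y}+\sqrt{3-2y}\big).$$
By concavity of the square root this is at most
$$\sqrt{1+4p}+3.42\sqrt2\,p\le1+6.84p=w(2\theta).$$

*Property (b).* Let $\theta\le\pi/4$, so that $u=1-y\in[0.85,1]$. By (3.2), $\epsilon\le\sqrt{10uy^3}<0.17$, and hence $1-\sqrt{1-\epsilon^2}\le0.09\epsilon$. Therefore
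$$|T_eZ(e^{2i\theta})|\ge1-\sqrt2\,y^{3/2}-\sqrt{10u}\,y^{3/2}(1.09+1.71u).$$
This is at least $1-8\sqrt2(uy)^{3/2}=1-\sqrt2\sin^3\theta$, provided that
$$(8-1.71\sqrt5)u-u^{-1/2}\ge1.09\sqrt5.$$
The left side increases with $u$ and exceeds $2.46$ at $u=0.85$. The right side is less than $2.44$.

*Property (c).* Put $E=m_NZ$, $\rho(z)=E(-z)/E(z)$ and $\zeta=(1-z)/(1+z)$. For $z=e^{i\theta}$, $0\le\theta\le\pi/2$, let $r=|\zeta|^2=y/(1-y)\le1$. By (3.2),
$$\frac{\epsilon^2}{1-\epsilon^2}\le r^2\,\frac{10r+5r^2+r^3}{1+5r+10r^2}\le1.1\,r^2,$$
because $4.5r-6r^2+r^3\le4.5r-5r^2<1.1$. By (a) and (b), $|Z(-z)|\le2.71$ and $|Z(z)|\ge1/2$. Hence $|\rho|\le5.7|\zeta|^2$ on the semicircle bounding $\mathbb D_+$.

On the imaginary diameter $|\rho|=|\zeta|=1$, since $E$ is real. The rational function $\rho/\zeta^2$ has no poles in $\mathbb D_+$, and by these bounds it has none on the boundary. For $z=X+iY\in\mathbb D_+$ the harmonic measure of the semicircle is
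$$H(z)=\frac2\pi\arctan\frac{2X}{1-|z|^2}.$$
The maximum principle gives $|\rho|\le5.7^{H}|\zeta|^2$ in $\mathbb D_+$. If moreover $|Y|\le X$, then
$$\sinh\log\frac1{|\zeta|}=\frac{2X}{\sqrt{(1-|z|^2)^2+4Y^2}}\ge\sin\frac{\pi H}2.$$
The function $H\mapsto\operatorname{arsinh}\sin(\pi H/2)$ is concave on $[0,1]$, so $\log(1/|\zeta|)\ge H\log(1+\sqrt2)$. Since $5.7<0.98(1+\sqrt2)^2$, we conclude that
$$|\rho(z)|\le0.98^{H(z)}<1,\qquad z\in\mathbb D_+,\ |Y|\le X. \tag{3.3}$$
Thus $E(z)\pm E(-z)\ne0$ in this sector. Every point of $\mathbb D_+$ is the square of a point of the sector, so $T_eZ$ satisfies (c).

Finally write $E=\sum_{k\ge d}E_kz^k$. Then $E_d>0$, because $E(1)=1$ and $E$ has no zeros in $(0,1)$. As $X\downarrow0$,
$$|\rho(X)|=1-2(E_{d+1}/E_d)X+O(X^2),\qquad H(X)\sim4X/\pi.$$
So (3.3) forces $E_{d+1}>0$. □

*Proof of Theorem 3.1.* By (2.4) it suffices to prove that $\phi_N>0$ on $[1/2,1]$.

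Let $N\ge3$. The polynomials $\sum_k\phi^{(n)}(x+k)z^k$, $0\le x<1$, arise from $1\in\mathcal C$ by applying $T_0$ and $T_1$, so they lie in $\mathcal C$. Their degrees are bounded. By Hurwitz's theorem $Z_x\in\mathcal C$ for $0\le x<1$, and by continuity also for $x=1$.

Let $d(x)$ be the order of vanishing of $Z_x$ at the origin. By (3.1) and Lemma 3.3,
$$d\Big(\frac{x+e}2\Big)=\Big\lceil\frac{d(x)-e}2\Big\rceil,$$
and the lowest nonzero coefficient of $Z_{(x+e)/2}$ is positive. The number $d^*=\max_xd(x)$ is finite and satisfies $d^*\le\lceil d^*/2\rceil$, so $d^*\le1$. Taking $e=1$, we get $\phi_N(x)=Z_x(0)>0$ for $1/2\le x\le1$.

For $N=2$ we have $2a_0=(1+\sqrt3)/4$ and $2a_1=(3+\sqrt3)/4$. Reproduction of linear functions gives $2\phi_2(x)+\phi_2(x+1)=x+(1+\sqrt3)/2$ on $[0,1]$. Hence
$$\phi_2\Big(\frac{x+1}2\Big)=\frac{1+\sqrt3}4\Big(x+\frac{1+\sqrt3}2\Big)-\frac{\sqrt3-1}4\phi_2(x),\qquad0\le x\le1.$$
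The first term lies in $[0.93,1.62]$. Together with (2.4), this shows that $S=\max_{[0,1]}|\phi_2|$ satisfies $S\le\max(0.69S,\,1.62+0.19S)$. Thus $S\le2$, and $\phi_2\ge0.93-0.38>0$ on $[1/2,1]$. □

**Remark 3.4.** The orientation matters. For $0\le x\le1$,
$$\phi_N(2N-1-x/2)=2a_{2N-1}\phi_N(2N-1-x),\qquad \psi_N(2N-1-x/2)=-2a_0\phi_N(2N-1-x).$$
For even $N$ we have $a_{2N-1}<0$. The zeros of both functions then accumulate at $2N-1$ from the left, and the reflected wavelet violates (1.1).

## 4. Laplace transforms

From now on $s=\sigma+i\omega$ and $L=1+\sigma$. The letters $c,C$ denote positive constants independent of $N$ and $s$, and $\asymp$ denotes two-sided bounds with such constants. Let $J\ge1$ be the least integer with $\sigma\le2^J$, so that $2^J\asymp L$. We will use the elementary bound
$$\sum_{j\ge1}2^{-nj}e^{-\sigma/2^j}\le CL^{-n},\qquad n=1,3. \tag{4.1}$$
Define
$$\lambda(s)=\frac1\pi\int_0^{\pi/2}\frac{\cos\theta\,d\theta}{\cosh s+\cos\theta},$$
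$$t_\phi(s)=\sum_{j\ge1}2^{-j}\lambda(2^{-j}s),\qquad t_\psi(s)=t_\phi(s)-\frac1{e^s-1}.$$
For real $s$ we have $\lambda(s)=\frac12-\frac1\pi\coth s\,\arctan(\sinh s)$. A statement without the subscript $\phi$ or $\psi$ refers to both cases. We put $D(\sigma)=-t'(\sigma)$ and $\sigma_\phi=0$, and write $\sigma_*$ for $\sigma_\phi$ or for the point $\sigma_\psi$ of the next lemma.

**Lemma 4.1.** *The function $t_\psi$ has exactly one critical point $\sigma_\psi$ in $(0,\infty)$. It is the point of maximum, and $\sigma_\psi>3$. In both cases $t(\sigma)\to0$ as $\sigma\to\infty$, and for $\sigma>\sigma_*$*
$$D(\sigma)\asymp\frac{\sigma-\sigma_*}{L^3},\qquad |t''(s)|\le\frac C{L^3}\quad\text{if }|\omega|\le L/2. \tag{4.2}$$

*Proof.* The limit is clear. We have
$$-\lambda'(\sigma)=\frac1\pi\int_0^{\pi/2}\frac{\sinh\sigma\cos\theta\,d\theta}{(\cosh\sigma+\cos\theta)^2}\asymp\frac{\sinh\sigma}{\cosh^2\sigma}.$$
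Hence $D_\phi=\sum_j4^{-j}|\lambda'(\sigma/2^j)|\asymp\sigma/L^3$. The upper bound follows from (4.1), and the lower one from the term $j=J$.

Next, $D_\psi=D_\phi-\kappa$ with $\kappa=1/(4\sinh^2(\sigma/2))$, and
$$\frac{D_\phi}\kappa=\frac4\pi\sum_{j\ge1}4^{-j}\sinh(\sigma/2^j)\int_0^{\pi/2}\Big(\frac{\sinh(\sigma/2)}{\cosh(\sigma/2^j)+\cos\theta}\Big)^2\cos\theta\,d\theta.$$
The quotient in parentheses has logarithmic derivative greater than $\frac12-2^{-j}\ge0$. So $D_\phi/\kappa$ has a positive derivative, and it tends to infinity.

The inequality $(\cosh\sigma+\cos\theta)^2\ge4\cosh\sigma\cos\theta$ gives $|\lambda'|\le1/8$. Hence $D_\phi(3)\le1/24<\kappa(3)$. Thus $D_\phi/\kappa=1$ at exactly one point $\sigma_\psi>3$, and $1-\kappa/D_\phi\asymp(\sigma-\sigma_\psi)/L$ to the right of it. This proves the first part of (4.2).

On the set $\{\sigma\ge0,\ |\omega|\le L/2\}$ we have $|\cosh s+\cos\theta|\ge ce^\sigma$ for $0\le\theta\le\pi/2$, and so $|\lambda''(s)|\le Ce^{-\sigma}$. This set is invariant under $s\mapsto s/2$, and (4.1) gives the second part. □

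The function $t$ is analytic at $\sigma_*$. By Lemma 4.1, $t'(\sigma_*)=0$ and the constants
$$\tau=t(\sigma_*),\qquad\gamma=-\tfrac12t''(\sigma_*) \tag{4.3}$$
are positive. From $\lambda(s)=\frac12-\frac1\pi-\frac{s^2}{6\pi}+O(s^4)$ we get $\tau_\phi=\frac12-\frac1\pi$ and $\gamma_\phi=\frac1{42\pi}$.

We now factor the mask. Let $v$ be an even function, nonincreasing and locally absolutely continuous on $[0,\pi)$, with at most a logarithmic singularity at $\pi$. Consider the outer function
$$O_v(z)=\exp\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+z}{e^{i\theta}-z}\,v(\theta)\,d\theta,\qquad|z|<1.$$
It is positive on $(-1,1)$, and integration by parts gives
$$-\frac d{ds}\log O_v(e^{-s})=\frac1\pi\int_0^\pi\frac{\sin\theta\,|v'(\theta)|}{\cosh s-\cos\theta}\,d\theta. \tag{4.4}$$
Taking imaginary parts, we obtain
$$\frac\partial{\partial\omega}\log|O_v(e^{-s})|=-\frac{\sinh\sigma\sin\omega}\pi\int_0^\pi\frac{\sin\theta\,|v'(\theta)|}{|\cosh s-\cos\theta|^2}\,d\theta. \tag{4.5}$$
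In particular,
$$O_v(-|z|)\le|O_v(z)|\le O_v(|z|). \tag{4.6}$$

Let $M=O_v$, where $v=0$ on $[0,\pi/2]$ and $v=\log\sin\theta$ on $[\pi/2,\pi)$. This function carries the leading term of the phase found in [5]. It is analytic near $1$, with $M(1)=1$. For it, the expression (4.4) equals $\lambda(s)$. Comparing boundary moduli of outer functions gives $M(z)M(-z)=(1-z^2)/2$. Put
$$A_\phi(s)=\prod_{j\ge1}M(e^{-s/2^j}),\qquad A_\psi(s)=(1-e^{-s})A_\phi(s).$$
Then $-A'/A=t$.

Let $f_N$ stand for $\phi_N$ or $(-1)^{N-1}\psi_N$, and let $F_N(s)=\int f_N(x)e^{-sx}dx$.

**Lemma 4.2.** *For large $N$ and $\sigma>\sigma_*$ we have $F_N=A^NB_N$, where $B_N(\sigma)>0$ and*
$$|B_N(s)|\le CB_N(\sigma),\qquad\Big|\frac{B_N'(s)}{B_N(s)}\Big|\le C\Big(1+\frac{|\omega|}\sigma\Big)^2\frac{\log N}L. \tag{4.7}$$

*Proof.* The polynomial $m_N$ is outer, so $b_N=m_N/M^N$ equals $O_{v_N}$ with $v_N=\log|m_N(e^{i\theta})|-Nv$. For $\pi/2<\theta<\pi$,
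$$\int_\theta^\pi\sin^{2N-1}u\,du\le\frac{\sin^{2N}\theta}{2N|\cos\theta|}.$$
With (2.2), this shows that $v_N$ is nonincreasing on $[0,\pi)$. Its values run from $0$ to $\frac12\log(c_N/2N)\ge-\frac12\log4N$. On $[0,\pi/4]$ we have $|v_N'|\le N\sin^{2N-1}\theta\le\sin\theta$. Hence
$$(4N)^{-1/2}\le|b_N|\le1,\qquad\int_0^\pi\cot(\theta/2)|v_N'|\,d\theta\le C\log N. \tag{4.8}$$

For $z=e^{-s}$ we have $|z-|z||\le(1-|z|)|\omega|/\sigma$, and therefore $||z|-e^{\pm i\theta}|\le(1+|\omega|/\sigma)|z-e^{\pm i\theta}|$. Since $\cosh s-\cos\theta=(z-e^{i\theta})(z-e^{-i\theta})/(2z)$, it follows that
$$\Big(1+\frac{|\omega|}\sigma\Big)^2|\cosh s-\cos\theta|\ge\cosh\sigma-\cos\theta\ge\tfrac12(1+\cosh\sigma)(1-\cos\theta).$$
By (4.4) and (4.8),
$$\Big|\frac d{ds}\log b_N(e^{-s})\Big|\le C\Big(1+\frac{|\omega|}\sigma\Big)^2e^{-\sigma}\log N.$$
The transform of $\phi_N$ is $\prod_{j\ge1}m_N(e^{-s/2^j})$. So $B_N^\phi(s)=\prod_{j\ge1}b_N(e^{-s/2^j})$, and (4.7) follows from (4.6) and (4.1).

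For the wavelet let $z=e^{-s/2}$, so that $|z|<e^{-3/2}<1/4$. By (2.3), the transform of $\psi_N$ is $g(z)$ times the transform of $\phi_N$ at $s/2$, where $g(z)=(-z)^{2N-1}m_N(-1/z)$. Applying (2.1) at $-z$ gives
$$g(z)m_N(-z)=(-1)^{N-1}4^{1-2N}\binom{2N-2}{N-1}(1-z^2)^{2N}q_N(z),$$
where
$$q_N(z)=\frac1{(1+z)^2}\sum_{k=0}^{N-1}\Big(\prod_{l<k}\frac{N-1-l}{2N-2-l}\Big)\Big(\frac{4z}{(1+z)^2}\Big)^k.$$
The product is at most $2^{-k}$ and tends to $2^{-k}$. Also $|4z/(1+z)^2|\le16/9$ for $|z|\le1/4$. Hence $q_N(z)\to1/(1+z^2)$ uniformly on $|z|\le1/4$.

Substituting $m_N(-z)=b_N(-z)\big((1-z^2)/(2M(z))\big)^N$, we obtain $F_N=A_\psi^NB_N^\psi$ with
$$B_N^\psi(s)=C_N\frac{q_N(z)}{b_N(-z)}B_N^\phi(s/2),\qquad C_N=2^N4^{1-2N}\binom{2N-2}{N-1}\le2^{-N}. \tag{4.9}$$
By (4.6), $|b_N(-z)|\ge b_N(-|z|)$, which gives the first bound in (4.7). The logarithmic derivatives of $q_N(z)$ and $b_N(-z)$ with respect to $z$ are $O(\log N)$ for $|z|\le e^{-3/2}$. For $b_N$ this follows from the definition of $O_{v_N}$ and the bound on $v_N$. Since $|dz/ds|\le C/L$, the second bound follows. □

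The next lemma shows that the real saddle point dominates the whole vertical line. For the wavelet this requires comparing the factors, because $|1-e^{-s}|$ has its *minimum* at $\omega=0$.

**Lemma 4.3.** *There are $u_0\ge2$ and $\mu>0$ such that, for all $\sigma>\sigma_*$,*
$$\frac{|A(s)|}{A(\sigma)}\le\begin{cases}e^{-cD(\sigma)\omega^2},&|\omega|\le u_0L,\\[2pt](|\omega|/L)^{-\mu},&|\omega|\ge u_0L.\end{cases}$$

*Proof.* For the second bound we group factors in pairs, as in [2, Sect. 7.1]. The outer function $G(z)=2M(z)/(1+z)$ has boundary modulus $1/\cos(\theta/2)\le\sqrt2$ for $|\theta|\le\pi/2$, and $2|\sin(\theta/2)|$ for $\pi/2\le|\theta|\le\pi$. Hence $|G(z)G(z^2)|\le4\sin(3\pi/8)<3.7$ on the arc $|\theta|\le3\pi/4$, and $|G(z)G(z^2)|\le2\sqrt2$ on the rest of the circle. The bound $3.7$ therefore holds in the disc.

We have
$$A_\phi(s)=\frac{1-e^{-s}}s\prod_{j\ge1}G(e^{-s/2^j}).$$
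The factors with $2^j\ge|s|$ have a bounded product, since $|G(z)|\le2/|1+z|$. Pairing the others gives $|A_\phi(s)|\le C|s|^{-2\mu}$ for $|s|\ge1$, where $2\mu=1-\frac12\log_23.7>0$. By (4.6) we may omit the first $J$ factors in the ratio:
$$\frac{|A_\phi(s)|}{A_\phi(\sigma)}\le\frac{|A_\phi(s/2^J)|}{A_\phi(\sigma/2^J)}\le C(|\omega|/L)^{-2\mu},\qquad|\omega|\ge2^J.$$
For $A_\psi$ the additional ratio is at most $2$, because $\sigma>3$. The second bound follows for $u_0$ large.

For the first bound, apply (4.5) to $M$, use $|\cosh s|\le\cosh\sigma$, and integrate over $[0,\omega]$ with $\omega\le\pi$. By evenness and periodicity we get, for all real $\omega$,
$$\log\frac{|M(e^{-s})|}{M(e^{-\sigma})}\le-|\lambda'(\sigma)|(1-\cos\omega).$$
Thus $\log(|A_\phi(s)|/A_\phi(\sigma))\le-V$, where
$$V=\sum_{j\ge1}|\lambda'(\sigma/2^j)|\big(1-\cos(\omega/2^j)\big).$$
Since $1-\cos\omega\le4^j(1-\cos(\omega/2^j))$, we have $V\ge D_\phi(1-\cos\omega)$. Therefore
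$$\log\frac{|1-e^{-s}|}{1-e^{-\sigma}}=\tfrac12\log\big(1+2\kappa(1-\cos\omega)\big)\le\kappa(1-\cos\omega)\le\frac\kappa{D_\phi}V.$$
So in both cases $\log(|A(s)|/A(\sigma))\le-VD/D_\phi$.

Finally let $|\omega|\le u_0L$. Keep one term of $V$, with $j\ge J$, $2^j\asymp L$ and $u_0L\le\pi2^j$. It gives $V\ge c\sigma\omega^2/L^3\ge cD_\phi\omega^2$. □

## 5. The first zeros

Let $0<\alpha_1<\alpha_2<\dots$ be the zeros of $\xi\mapsto\operatorname{Ai}(-\xi)$. They are all simple.

**Theorem 5.1.** *Let $f_N$ be $\phi_N$ or $(-1)^{N-1}\psi_N$, and let $\tau,\gamma$ be the corresponding constants (4.3). Fix $k\ge1$. For all sufficiently large $N$, the function $f_N$ has $k$ smallest positive zeros $x_1<\dots<x_k$. They are simple, $f_N>0$ on $(0,x_1)$, and*
$$x_k=\tau N+\alpha_k(\gamma N)^{1/3}+O(\log N).$$
*In the case of the wavelet, moreover, $\max_{0\le x\le x_k}|\psi_N(x)|=o(2^{-N})$.*

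*Proof.* We use the saddle point method. By Lemmas 4.2 and 4.3, for large $N$ and $\sigma>\sigma_*$,
$$|F_N(s)|\le CF_N(\sigma)e^{-cND(\sigma)\omega^2},\qquad|\omega|\le u_0L, \tag{5.1}$$
$$\int_{|\omega|\ge u_0L}\frac{|\omega|}L\,|F_N(s)|\,d\omega\le CL\,2^{-\mu N}F_N(\sigma). \tag{5.2}$$
In particular $f_N\in C^1$ and
$$f_N(x)=\frac1{2\pi}\int_{\mathbb R}F_N(s)e^{sx}\,d\omega. \tag{5.3}$$

*Step 1: there are no zeros before the front.* Take any sequence of pairs $(N,\sigma)$ with $N\to\infty$ and $N^{1/3}(\sigma-\sigma_*)\to\infty$. We allow $\sigma$ to be arbitrarily large. Put
$$x=Nt(\sigma),\qquad\eta=(ND(\sigma))^{-1/2},\qquad\Delta=(\sigma-\sigma_*)/L.$$
Then $\Delta<1$ and $N^{1/3}\Delta\to\infty$. By (4.2), $\eta/L\asymp(N\Delta)^{-1/2}$. Hence
$$cN^{-1/2}\le\eta/L=o(N^{-1/3}),\qquad\eta/\sigma\le\eta/(L\Delta)\to0.$$
For fixed real $u$, Taylor's formula with (4.2) and (4.7) gives
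$$\log\frac{F_N(\sigma+i\eta u)e^{i\eta ux}}{F_N(\sigma)}=-\frac{u^2}2+O\big(N(\eta/L)^3\big)+O\big((\eta/L)\log N\big)\to-\frac{u^2}2.$$
Substitute $\omega=\eta u$ in (5.3) and divide by $\eta F_N(\sigma)e^{\sigma x}$. By (5.1), the integrand is dominated by $Ce^{-cu^2}$ for $|\omega|\le u_0L$. By (5.2), the rest of the integral is $O(\sqrt N\,2^{-\mu N})$. Therefore
$$\frac{f_N(x)}{\eta F_N(\sigma)e^{\sigma x}}\to\frac1{\sqrt{2\pi}}.$$
The sequence was arbitrary. So there is $K$ such that $f_N(Nt(\sigma))>0$ for all large $N$ and all $\sigma\ge\sigma_*+KN^{-1/3}$.

Put $h=(\gamma N)^{1/3}$. The function $t$ decreases from $\tau$ to $0$ on $[\sigma_*,\infty)$, and
$$t(s)=\tau-\gamma(s-\sigma_*)^2+O(|s-\sigma_*|^3)$$
near $\sigma_*$. Hence there is $K'>0$ such that, for large $N$,
$$f_N(x)>0\quad\text{for }0<x\le\tau N-K'h. \tag{5.4}$$

*Step 2: the front.* Let $x=\tau N+h\xi$, $p=1+iu$ and $s=\sigma_*+p/h$. Formula (5.3) becomes
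$$U_N(\xi):=\frac{h\,e^{-\sigma_*x}f_N(x)}{F_N(\sigma_*)}=\frac1{2\pi}\int_{\mathbb R}W_N(p)e^{\xi p}\,du,\qquad W_N(p)=\frac{F_N(s)}{F_N(\sigma_*)}e^{\tau Np/h}.$$
Here $F_N(\sigma_*)>0$: it equals $1$ for $\phi_N$, and for the wavelet we use (4.9).

Integrate $F_N'/F_N=-Nt+B_N'/B_N$ along the segment from $\sigma_*$ to $s$. On this segment $|\omega|/\sigma\le|u|$. By (4.7) and the expansion of $t$,
$$\log W_N(p)=\frac{p^3}3+O\big(|p|^4N^{-1/3}\log N\big),\qquad|u|\le\log N.$$
The error term tends to zero uniformly in this range, and $|e^{p^3/3}|=e^{1/3-u^2}$.

In particular $W_N(1)$ is bounded. Also $ND(\sigma_*+1/h)\asymp h^2$. So (5.1) gives $|W_N(p)|\le Ce^{-cu^2}$ for $|u|\le u_0Lh$. By (5.2), the integral of $|pW_N(p)|$ over the remaining $u$ is exponentially small. Since
$$\operatorname{Ai}(-\xi)=\frac1{2\pi}\int_{\mathbb R}e^{p^3/3+\xi p}\,du,$$
we obtain, uniformly for $\xi$ in compact sets,
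$$U_N(\xi)=\operatorname{Ai}(-\xi)+O(N^{-1/3}\log N),\qquad U_N'(\xi)=-\operatorname{Ai}'(-\xi)+O(N^{-1/3}\log N).$$
Thus, for large $N$, the function $U_N$ has exactly $k$ zeros in $[-K',(\alpha_k+\alpha_{k+1})/2]$. They are simple, and the $l$-th equals $\alpha_l+O(N^{-1/3}\log N)$. With (5.4), this proves the statements about the zeros.

*Step 3: the size of the wavelet.* The estimates of Step 2 give $\int|W_N|\,du\le C$, so $|U_N(\xi)|\le Ce^\xi$ for all real $\xi$. By (4.8) and (4.9), $B_N^\psi(\sigma_\psi)\le C\sqrt N\,2^{-N}$. Hence, for $x\le x_k$,
$$|\psi_N(x)|\le2^{-N}\big(A_\psi(\sigma_\psi)e^{\sigma_\psi\tau_\psi}\big)^Ne^{O(N^{1/3})}.$$
Since $t_\phi$ decreases and $t_\phi(\sigma_\psi)>\tau_\psi$,
$$A_\psi(\sigma_\psi)<A_\phi(\sigma_\psi)=\exp\Big(-\int_0^{\sigma_\psi}t_\phi(\sigma)\,d\sigma\Big)<e^{-\sigma_\psi\tau_\psi}.$$
This completes the proof. □

## 6. Numerical values

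The values below are not used in the proofs. The constant for the wavelet is
$$\tau_\psi=\max_{\sigma>0}\Big\{\frac12-\frac1{e^\sigma-1}-\frac1\pi\sum_{j\ge1}2^{-j}\coth(2^{-j}\sigma)\arctan\big(\sinh(2^{-j}\sigma)\big)\Big\}.$$
Evaluating the series gives the following.

| | $\sigma_*$ | $\tau$ | $\gamma$ | $\alpha_1\gamma^{1/3}$ |
|---|---|---|---|---|
| $\phi_N$ | 0 | 0.1817 | 0.0076 | 0.46 |
| $\psi_N$ | 3.98 | 0.0946 | 0.0083 | 0.47 |

For large $N$, then, the wavelet keeps its sign on about 4.7% of its support, and the scaling function on about 9.1%. Theorem 5.1 does not provide an explicit threshold for $N$. The bound proved for all $N\ge2$ is that of Theorem 3.1.

## References

[1] B. Ćmiel, K. Dziedziul and B. Wolnik, The smoothness test for a density function. arXiv:1809.02691.

[2] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, Philadelphia (1992).

[3] K. Dziedziul and B. Ćmiel, Density smoothness estimation problem using a wavelet approach. *ESAIM: PS* **18** (2014) 130–144.

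[4] T.N.T. Goodman and C.A. Micchelli, On refinement equations determined by Pólya frequency sequences. *SIAM J. Math. Anal.* **23** (1992) 766–784.

[5] D. Kateb and P.G. Lemarié-Rieusset, The phase of the Daubechies filters. *Rev. Mat. Iberoam.* **13** (1997) 245–305.

[6] Q. Rible and S. Seuret, A non-vanishing property for tensor products of wavelets. arXiv:2603.24165 (2026).

[7] J. Shen and G. Strang, Asymptotics of Daubechies filters, scaling functions, and wavelets. *Appl. Comput. Harmon. Anal.* **5** (1998) 312–331.

[8] N.M. Temme, Asymptotics and numerics of zeros of polynomials that are related to Daubechies wavelets. *Appl. Comput. Harmon. Anal.* **4** (1997) 414–428.
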